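\documentclass[11pt,leqno,letterpaper]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{{\mathbf{#1}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ind}{Ind}

\begin{document}

\title[Superlevel Sets of Regularized Motzkin--Straus Programs]
{Superlevel Sets of Regularized Motzkin--Straus Programs and Clique Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how the maximizers of a regularized Motzkin--Straus program are connected to one another, and whether this depends on the regularizer. We prove that a continuous $p$-parameter family of feasible points can be rounded continuously to points supported on cliques, at a cost of at most $\lceil 2p(1-\alpha)\rceil-1$ vertices, where $2\alpha\m{I}$ is a lower bound for the Hessian of the regularizer. The bound is sharp for all $p$ and $\alpha$. As a consequence, the components of $\{\m{x}\tr\m{A}\m{x}\ge 1-1/k\}$ in the simplex correspond exactly to the $k$-clique percolation classes of the graph, and no regularizer in the class of Hungerford and Rinaldi moves the pass between two cliques by as much as two vertices. Bomze's parameter $\alpha=1/2$ turns out to be the first in a sequence of sharp topological thresholds $1/2,\,3/4,\,5/6,\ldots$.
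\end{abstract}

\maketitle

\section{Introduction.}

Let $G$ be a simple graph with vertex set $V=\{1,\ldots,n\}$, adjacency matrix $\m{A}$ and clique number $\omega$. Let $\Delta=\{\m{x}\in\mathbb{R}^n:\m{x}\ge\m{0},\ \m{1}\tr\m{x}=1\}$, and for non-empty $S\subseteq V$ let $\m{x}(S)\in\Delta$ be the uniform distribution on $S$. Motzkin and Straus \cite{MS} proved that the maximum of $\m{x}\tr\m{A}\m{x}$ over $\Delta$ is $1-1/\omega$. Their program can have local maximizers that are not supported on cliques. Bomze \cite{Bomze} removed these by adding the term $\alpha\|\m{x}\|^2$ with $\alpha=1/2$, and any $\alpha\in(0,1)$ does the same \cite{BBPR}. Hungerford and Rinaldi \cite{HR} then considered the general program
\begin{equation}\label{P}
\max\ f(\m{x}):=\m{x}\tr\m{A}\m{x}+\Phi(\m{x})\quad\mbox{subject to}\quad\m{x}\in\Delta .
\end{equation}
We call $\Phi$ \emph{admissible} if it is of class $C^2$ near $\Delta$ and satisfies their three conditions on $\Delta$:
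\begin{itemize}
\item[(C1)] $\nabla^2\Phi\succeq\m{0}$;
\item[(C2)] $\nabla^2\Phi\prec 2\m{I}$;
\item[(C3)] $\Phi$ is invariant under permutations of the coordinates.
\end{itemize}
The function $\Phi\equiv0$ is admissible. For each admissible $\Phi$, the value of $f$ at $\m{x}(C)$, for a clique $C$ with $k$ vertices, is a number $v_k$ that depends only on $k$ and increases with $k$.

\begin{theorem}[Propositions 2.4 and 2.5 of \cite{HR}]\label{HRthm}
If $\Phi$ is admissible, then the optimal value of \eqref{P} is $v_\omega$. If also $\nabla^2\Phi\succ\m{0}$ on $\Delta$, then the local maximizers of \eqref{P} are the points $\m{x}(C)$ with $C$ a maximal clique, and all of them are strict.
\end{theorem}

All of the regularizers with positive definite Hessian therefore give the same local maximizers. Nevertheless, in the experiments of \cite{HR}, different regularizers led from the same starting points to cliques of different sizes. Any such difference must come from the behavior of $f$ between the maximizers. This suggests looking at the superlevel sets
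\[
X_k:=\{\m{x}\in\Delta: f(\m{x})\ge v_k\}.
\]
Which cliques can be joined inside $X_k$? How far must one descend to pass from one clique to another, and can a well-chosen regularizer raise the pass?

Earlier work concentrates on optimal and stationary points. For $\Phi\equiv0$, the local and global maximizers are described in \cite{PJ,GHPR,LV}, and these descriptions determine the top set $X_\omega$. Generalized KKT points for $\Phi=\alpha\|\cdot\|^2$ are analyzed in \cite{BTP}. Extensions of the regularized formulation to relaxed cliques \cite{BRZ,BBR} again concern maximizers. We are not aware of a description of the components of $X_k$ for $k<\omega$, even when $\Phi\equiv0$.

On the discrete side, two notions of connectivity between cliques are well established. We say that cliques $C$ and $C'$ are \emph{$k$-linked} if $C$ can be turned into $C'$ by adding or removing one vertex at a time, through cliques that all have at least $k$ vertices. This is the clique reconfiguration rule of \cite{Ito}. The empty set counts as a clique, so any two cliques are $0$-linked. In clique percolation \cite{Palla}, two $k$-cliques are adjacent when they share $k-1$ vertices. We call the resulting classes of $k$-cliques the \emph{$k$-clique percolation classes}.

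In this paper we show that these notions govern the sets $X_k$. The main result, Theorem \ref{main}, is a Motzkin--Straus theorem for continuous families. Suppose that $\nabla^2\Phi\succeq2\alpha\m{I}$, and put $q=\lceil2p(1-\alpha)\rceil$. Then every $p$-parameter family of points of $X_{k+q-1}$ can be rounded continuously to points supported on cliques with at least $k$ vertices. The value of $q$ is optimal for all $p$, $k$ and $\alpha$. For paths, the theorem has the following consequences.
\begin{itemize}
\item For $\Phi\equiv0$, the components of $X_k$ correspond exactly to the $k$-clique percolation classes.
\item If $\nabla^2\Phi\succeq\m{I}$, as for Bomze's regularizer, then two cliques lie in the same component of $X_k$ exactly when they are $k$-linked.
\item For every admissible $\Phi$, the pass between two cliques has height in $[v_\kappa,v_{\kappa+2})$, where $\kappa$ is the largest integer for which they are $\kappa$-linked.
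\end{itemize}

The classical proof of the Motzkin--Straus theorem shifts weight between non-adjacent vertices. The direction of the shift jumps as the point moves, so that proof does not apply to families. We work instead with one face of $\Delta$ at a time. Either the superlevel set can be pushed to the boundary of the face, or the face has a high stationary point. In the second case we prove an inequality that rules out small dominating sets in the complement graph. The large cliques of the face then form a highly connected complex, by the link between domination and topology due to Aharoni and Haxell \cite{AH} and Meshulam \cite{Mesh}. Wdowinski \cite{Wd} recently applied that link to the purely discrete problem of reconfiguring independent transversals. Our extremal graphs are built from complete bipartite graphs, like those of Buys, Kang and Ozeki \cite{BKO} for that problem.

Section 2 proves the rounding theorem and its sharpness. Section 3 derives the results on components and passes, and compares different regularizers. Section 4 contains concluding remarks.

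{\bf Notation.}
The norm $\|\cdot\|$ is Euclidean, $\m{e}_i$ is the $i$-th unit vector, and gradients are row vectors. The complement of $G$ is $\bar G$, and its adjacency matrix is $\m{B}=\m{1}\m{1}\tr-\m{I}-\m{A}$. For non-empty $S\subseteq V$ we write $\Delta(S)=\{\m{x}\in\Delta:\supp\m{x}\subseteq S\}$, and $\partial\Delta(S)$ is the set of points of $\Delta(S)$ whose support is not $S$. For real $t$, let $X(t)=\{\m{x}\in\Delta:f(\m{x})\ge t\}$. The complex of independent sets of a graph $H$ is $\Ind(H)$. A space is $(-1)$-connected if it is non-empty. It is $r$-connected, for $r\ge0$, if it is non-empty and path-connected and $\pi_i=0$ for $1\le i\le r$. We say that $\m{u}$ \emph{majorizes} $\m{x}$ if their entries have the same sum and, for each $r$, the sum of the $r$ largest entries is at least as large for $\m{u}$ as for $\m{x}$. In that case $\m{x}$ is a convex combination of permutations of $\m{u}$ \cite{MOA}.

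\section{Continuous rounding.}

In this section $\Phi$ is admissible, and $\alpha\in[0,1)$ is any number such that $\nabla^2\Phi\succeq2\alpha\m{I}$ on $\Delta$. The choice $\alpha=0$ is always allowed. Put
\[
\beta=1-\alpha,\qquad \m{M}=\beta\m{I}+\m{B},\qquad \Phi_0=\Phi-\alpha\|\cdot\|^2,\qquad h=1-\|\cdot\|^2+\Phi .
\]
On $\Delta$, the function $\Phi_0$ is symmetric and convex, and $h$ is symmetric and strictly concave. We have
\begin{equation}\label{forms}
f(\m{x})=(\m{1}\tr\m{x})^2-\m{x}\tr\m{M}\m{x}+\Phi_0(\m{x}),\qquad
h(\m{x})=1-\beta\|\m{x}\|^2+\Phi_0(\m{x}),
\end{equation}
and $f(\m{x})=h(\m{x})-\m{x}\tr\m{B}\m{x}$ on $\Delta$. For $1\le k\le n$ we define $v_k=h(\m{x}(S))$, where $S$ is any set of $k$ vertices. If $\Phi=\alpha\|\cdot\|^2$, then $v_k=1-\beta/k$.

For $k\ge1$, let $P_k$ be the union of the simplices
\[
{\rm conv}\{\m{x}(C_0),\ldots,\m{x}(C_r)\},\qquad C_0\subset\cdots\subset C_r\mbox{ cliques},\quad |C_0|\ge k .
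\]
Equivalently, $P_k$ consists of the points of $\Delta$ whose support is a clique and whose largest entry occurs at least $k$ times. This set does not depend on $\Phi$. It is a subcomplex of the barycentric subdivision of $\Delta$, and $P_k(S):=P_k\cap\Delta(S)$ is the order complex of the cliques in $S$ with at least $k$ vertices. In particular, two vertices $\m{x}(C)$ and $\m{x}(C')$ of $P_k$ lie in the same component of $P_k$ if and only if $C$ and $C'$ are $k$-linked.

The first lemma collects what follows from the arguments of \cite{MS,HR}.

\begin{lemma}\label{basic}
\begin{itemize}
\item[{\rm1.}] We have $v_1<\cdots<v_n$, and $f(\m{x})\le h(\m{x})\le v_{|\supp\m{x}|}$ on $\Delta$.
\item[{\rm2.}] $P_k\subseteq X_k$.
\item[{\rm3.}] Every point of $X_k$ is joined by a path in $X_k$ to $\m{x}(C)$ for some clique $C$ with $|C|\ge k$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry and strict concavity, $\m{x}(S)$ is the only maximizer of $h$ on $\Delta(S)$. This gives Part 1. Part 2 holds because $f=h$ is concave on $\Delta(C)$ for each clique $C$.

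For Part 3, suppose that $\supp\m{x}$ contains two non-adjacent vertices $i$ and $j$. By (C1), $f$ is convex along the line through $\m{x}$ with direction $\m{e}_i-\m{e}_j$. It is therefore non-decreasing in one of the two directions from $\m{x}$, and we move that way until a coordinate vanishes. After finitely many steps the support is a clique $C$, and $|C|\ge k$ by Part 1. By concavity, the segment from this point to $\m{x}(C)$ lies in $X_k$.
\end{proof}

We call $\m{x}\in\Delta(S)$ \emph{stationary for $S$} if
\begin{equation}\label{stat}
\nabla f(\m{x})(\m{z}-\m{x})\ge0\quad\forall\;\m{z}\in\Delta(S).
\end{equation}
This is the first-order condition for \emph{minimizing} $f$ over $\Delta(S)$, so the stationary points form a non-empty compact set. Let $\lambda(S)$ be the largest value of $f$ on this set. If $S$ is a clique, then $\m{x}(S)$ is a maximizer in the relative interior of $\Delta(S)$, and hence it is stationary. Thus
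\begin{equation}\label{lamclique}
\lambda(S)=\max_{\Delta(S)}f\quad\mbox{if $S$ is a clique}.
\end{equation}
The next inequality is our tool for bounding $\lambda(S)$ in general.

\begin{lemma}\label{ineq}
Let $\m{x}$ be stationary for $S$, and let $\m{y}=\m{M}\m{x}$. If $\m{u}\in\Delta(S)$ majorizes $\m{x}$, then
\[
h(\m{u})-f(\m{x})\ \ge\ \sum_{l\in S}u_l\,(y_l-\beta u_l).
\]
\end{lemma}

\begin{proof}
Let $\delta=\Phi_0(\m{u})-\Phi_0(\m{x})$. Since $\Phi_0$ is symmetric and convex, majorization gives $\delta\ge0$. Convexity, \eqref{forms} and \eqref{stat} give
\[
\delta\ \ge\ \nabla\Phi_0(\m{x})(\m{u}-\m{x})\ \ge\ 2\,\m{y}\tr(\m{u}-\m{x}).
\]
The average of the two bounds is $\delta\ge\m{y}\tr(\m{u}-\m{x})$. By \eqref{forms},
\[
h(\m{u})-f(\m{x})=\delta+\m{y}\tr\m{x}-\beta\|\m{u}\|^2\ \ge\ \m{y}\tr\m{u}-\beta\|\m{u}\|^2 .\qedhere
\]
\end{proof}

We need two standard facts from topology.
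\begin{itemize}
\item[(T1)] If the union and the intersection of two finite simplicial complexes are $r$-connected, then so is each of the two complexes \cite[Lemma 10.3]{Bj}.
\item[(T2)] Let $K$ be a compact metric space of covering dimension at most $p$, and let $Y$ be a $(p-1)$-connected compact polyhedron. Then every continuous map from a closed subset of $K$ to $Y$ extends to $K$. If $Y$ is contractible, no bound on the dimension is needed. This is Kuratowski's extension theorem; see \cite{Hu}.
\end{itemize}

The following lemma is the known total domination bound for independence complexes \cite{AH,Mesh,AB}. We repeat the edge deletion proof because we need to prescribe one vertex of the dominating set.

\begin{lemma}\label{dom}
Let $p\ge0$, and let $H$ be a graph such that $\Ind(H)$ is not $(p-1)$-connected. Then there is a set $D$ of at most $2p$ vertices such that every vertex of $H$ has a neighbor in $D$. Moreover, $D$ can be chosen to contain any given vertex $a$ of $H$.
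\end{lemma}

\begin{proof}
We use induction on $p$. If $H$ has no vertices, which is forced when $p=0$, take $D=\emptyset$. Otherwise, delete the edges at $a$ one by one. At the end the independence complex is a cone. Hence there are a spanning subgraph $H'$ and an edge $e=\{a,b\}$ of $H'$ such that $\Ind(H'-e)$ is $(p-1)$-connected and $\Ind(H')$ is not.

Let $H''$ be obtained from $H'$ by removing all neighbors of $a$ and of $b$; these include $a$ and $b$ themselves. The complex $\Ind(H'-e)$ is the union of $\Ind(H')$ and the join $e*\Ind(H'')$. These two complexes intersect in the suspension of $\Ind(H'')$. By (T1) the suspension is not $(p-1)$-connected, so $\Ind(H'')$ is not $(p-2)$-connected. The induction hypothesis gives a set of at most $2p-2$ vertices for $H''$, and we add $a$ and $b$ to it.
\end{proof}

Combining the last two lemmas, we now show that the large cliques of a face with a high stationary point form a highly connected complex.

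\begin{proposition}\label{key}
Let $k,p\ge1$ and $q=\lceil2p\beta\rceil$, with $k+q-1\le n$. If $P_k(S)$ is not $(p-1)$-connected, then $\lambda(S)<v_{k+q-1}$.
\end{proposition}

\begin{proof}
For a clique $C\subseteq S$, let $W_C$ be the set of vertices of $S\setminus C$ that are adjacent in $G$ to all of $C$. In particular, $W_\emptyset=S$.

{\bf Step 1.} We claim that $\Ind(\bar G[W_C])$ fails to be $(p-1)$-connected for some clique $C\subseteq S$ with $0\le|C|\le k-1$. Suppose not. The complex $P_1(S)$ is the barycentric subdivision of $\Ind(\bar G[W_\emptyset])$, so it is $(p-1)$-connected. For $1\le j\le k-1$, the complex $P_j(S)$ is obtained from $P_{j+1}(S)$ by attaching one cone for each $j$-clique $C\subseteq S$. The base of this cone is the order complex of the cliques in $S$ that strictly contain $C$, which is isomorphic to the barycentric subdivision of $\Ind(\bar G[W_C])$. Removing the cones one at a time and using (T1), we find that $P_k(S)$ is $(p-1)$-connected. This contradiction proves the claim.

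Fix such a clique $C$, and write $j=|C|$ and $W=W_C$. Let $\m{x}$ be stationary for $S$, and put $\m{y}=\m{M}\m{x}$ and $\rho=\sum_{i\in W}x_i$. It suffices to prove that $f(\m{x})<v_{j+q}$.

{\bf Step 2.} We merge the weight of $\m{x}$ onto a small set of vertices. Partition $S\setminus W$ into sets $T_l$, $l\in C$, such that $l\in T_l$ and all other vertices of $T_l$ are adjacent to $l$ in $\bar G$. If $\rho=0$, put $D=\emptyset$. If $\rho>0$, choose $a\in W$ with $x_a>0$. Lemma \ref{dom} then gives a set $D\subseteq W$ with $a\in D$ and $|D|\le2p$, and a partition of $W$ into possibly empty sets $T_l$, $l\in D$, such that all vertices of $T_l$ are adjacent to $l$ in $\bar G$.

Let $w_l=\sum_{i\in T_l}x_i$ for $l\in C\cup D$, and let $w_l=0$ otherwise. Then $\m{w}\in\Delta(S)$, and $\m{w}$ majorizes $\m{x}$. Since $y_l=\beta x_l+(\m{B}\m{x})_l$ and $\beta\le1$,
\begin{equation}\label{ybounds}
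y_l\ge\beta w_l\quad(l\in C),\qquad\qquad y_l\ge w_l+\beta x_l\quad(l\in D).
\end{equation}
If $\rho=0$, then Lemma \ref{ineq} with $\m{u}=\m{w}$ gives $f(\m{x})\le h(\m{w})\le v_j<v_{j+q}$, and we are done.

{\bf Step 3.} Suppose that $\rho>0$. We move the weight on $D$ to at most $q$ vertices. List $D$ as $l_1,\ldots,l_d$ with $y_{l_1}\ge\cdots\ge y_{l_d}$. By \eqref{ybounds},
\[
y_{l_1}+\cdots+y_{l_d}\ \ge\ \rho+\beta x_a\ >\ \rho .
\]
Since $d\le2p$, we have $\min\{q,d\}/d\ge\beta$. The first $\min\{q,d\}$ terms therefore have sum greater than $\beta\rho$. Let $r\le q$ be the smallest index with $y_{l_1}+\cdots+y_{l_r}>\beta\rho$. Define $\m{u}\in\Delta(S)$ by
\[
u_l=w_l\quad(l\in C),\qquad u_{l_i}=\frac{y_{l_i}}{\beta}\quad(i<r),\qquad u_{l_r}=\rho-\sum_{i<r}\frac{y_{l_i}}{\beta},
\]
with all other entries zero. The choice of $r$ gives $0\le\beta u_{l_r}<y_{l_r}$.

The vectors $\m{u}$ and $\m{w}$ agree outside $D$, and both have total weight $\rho$ on $D$. By \eqref{ybounds}, any $i$ entries of $\m{w}$ in $D$ have sum at most
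\[
\min\{\rho,\ y_{l_1}+\cdots+y_{l_i}\}\ \le\ u_{l_1}+\cdots+u_{l_i}.
\]
So $\m{u}$ majorizes $\m{w}$, and hence also $\m{x}$. All terms of the sum in Lemma \ref{ineq} are non-negative. If $u_{l_r}>0$, then the term with $l=l_r$ is positive, and $f(\m{x})<h(\m{u})\le v_{j+r}$. If $u_{l_r}=0$, then $f(\m{x})\le h(\m{u})\le v_{j+r-1}$. In both cases $f(\m{x})<v_{j+q}$.
\end{proof}

The next lemma describes the part of a superlevel set that lies in one face. Its first part is a deformation argument of the usual Morse-theoretic kind.

\begin{lemma}\label{face}
Let $Z=X(t)\cap\Delta(S)$.
\begin{itemize}
\item[{\rm1.}] If $\lambda(S)<t$, then $Z\cap\partial\Delta(S)$ is a strong deformation retract of $Z$.
\item[{\rm2.}] If $\lambda(S)\ge t$ and $\Phi=\alpha\|\cdot\|^2$, then $Z$ is star-shaped.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Part 1.} No point of the compact set $Z$ is stationary for $S$. So there is $\delta>0$ such that
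\[
\min_{i\in S}\partial_if(\m{x})\le\nabla f(\m{x})\m{x}-2\delta\quad\forall\;\m{x}\in Z .
\]
Let $\m{z}(\m{x})\in\Delta(S)$ have entries proportional to $\exp(-N\partial_if(\m{x}))$ for $i\in S$. Since $se^{-Ns}\le1/N$ for $s\ge0$, we have $\nabla f(\m{x})\m{z}(\m{x})\le\min_{i\in S}\partial_if(\m{x})+n/N$. Taking $N=n/\delta$ gives $\nabla f(\m{x})(\m{x}-\m{z}(\m{x}))\ge\delta$ on $Z$.

The vector field $\m{x}-\m{z}(\m{x})$ is of class $C^1$ near $\Delta(S)$ and is tangent to the affine hull of $\Delta(S)$. Consider its trajectory from a point $\m{x}\in Z$. While the trajectory stays in $\Delta(S)$, it stays in $Z$ and $f$ grows at rate at least $\delta$. It therefore reaches $\partial\Delta(S)$ at a first time $\tau(\m{x})<\infty$. At a boundary point with $x_i=0$ and $i\in S$, the $i$-th component of the field is $-z_i(\m{x})<0$. So the trajectory leaves $\Delta(S)$ immediately after time $\tau(\m{x})$, and it follows that $\tau$ is continuous. Flowing for time $s\tau(\m{x})$, $0\le s\le1$, gives the deformation.

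{\bf Part 2.} Let $\m{x}\in Z$ be stationary for $S$, and let $\m{z}\in Z$. The function $\varphi(s)=f(\m{x}+s(\m{z}-\m{x}))$ is a polynomial of degree at most two with $\varphi'(0)\ge0$. If it is convex, then it is non-decreasing on $[0,1]$. If it is concave, then it is at least $\min\{\varphi(0),\varphi(1)\}$ there. In both cases $\varphi\ge t$ on $[0,1]$.
\end{proof}

Let $g:K\to\Delta$ be continuous. A \emph{rounding of $g$ into $P_k$} is a continuous map $\hat g:K\to P_k$ such that, for all $s\in K$,
\begin{itemize}
\item[(R1)] $\supp\hat g(s)\subseteq\supp g(s)$;
\item[(R2)] $\hat g(s)=g(s)$ if $g(s)\in P_k$.
\end{itemize}

\begin{theorem}\label{main}
Let $k,p\ge1$ and $q=\lceil2p(1-\alpha)\rceil$, with $k+q-1\le n$. There is $\epsilon>0$ such that the following hold for every compact metric space $K$ of dimension at most $p$.
\begin{itemize}
\item[{\rm1.}] Every continuous map $g:K\to X(v_{k+q-1}-\epsilon)$ has a rounding into $P_k$. In particular, this holds for maps into $X_{k+q-1}$.
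\item[{\rm2.}] If $\Phi=\alpha\|\cdot\|^2$ and $g(K)\subseteq X_{k+q-1}$, then the rounding can be chosen homotopic to $g$ in $X_k$, by a homotopy that is constant on $g^{-1}(P_k)$.
\end{itemize}
\end{theorem}

\begin{proof}
There are finitely many sets $S$. So by Proposition \ref{key} there is $\epsilon>0$ such that
\begin{equation}\label{dich}
\lambda(S)\ge v_{k+q-1}-\epsilon\quad\Longrightarrow\quad P_k(S)\mbox{ is $(p-1)$-connected}.
\end{equation}

{\bf Part 1.} Put $t=v_{k+q-1}-\epsilon$. Let $\Sigma$ be a family of non-empty subsets of $V$ that is closed under taking non-empty subsets. We prove the assertion, by induction on $|\Sigma|$, for all $K$ and all $g:K\to X(t)$ whose values have their supports in $\Sigma$. If $\Sigma$ is empty, then so is $K$. Otherwise, let $S$ be a maximal member of $\Sigma$, and put
\[
K_S=g^{-1}(\Delta(S)),\qquad K'=\{s\in K:\supp g(s)\ne S\},\qquad L=g^{-1}(P_k).
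\]
These sets are closed; for $K'$ this follows from the maximality of $S$. Also $K_S\cup K'=K$ and $K_S\cap K'=g^{-1}(\partial\Delta(S))$.

{\bf Case 1:} $\lambda(S)<t$. Compose $g$ on $K_S$ with the retraction from Part 1 of Lemma \ref{face}, and leave $g$ unchanged on $K'$. This gives a continuous map $g':K\to X(t)$ with supports in $\Sigma\setminus\{S\}$ and with $\supp g'(s)\subseteq\supp g(s)$.

We claim that $L\subseteq K'$. If not, then some point of $P_k\cap X(t)$ has support $S$. Then $S$ is a clique, and \eqref{lamclique} gives $\lambda(S)\ge t$, a contradiction. So $g'=g$ on $L$. By induction $g'$ has a rounding, and this is also a rounding of $g$.

{\bf Case 2:} $\lambda(S)\ge t$. By induction, the restriction of $g$ to $K'$ has a rounding $\hat g$. By (R2), we may extend it continuously to $K'\cup L$ by setting $\hat g=g$ on $L$. By (R1), $\hat g$ maps the closed set $K_S\cap(K'\cup L)$ into $P_k(S)$. By \eqref{dich} and (T2), this map extends to a map $K_S\to P_k(S)$. We have now defined $\hat g$ continuously on all of $K$. Condition (R2) holds by construction. Condition (R1) holds on $K\setminus K'$ because $\supp g(s)=S$ there.

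{\bf Part 2.} We repeat the induction with $t=v_{k+q-1}\ge v_k$. Along with $\hat g$, we construct a homotopy $\Gamma:K\times[0,1]\to X_k$ from $g$ to $\hat g$ that is constant on $L$ and satisfies $\supp\Gamma(s,r)\subseteq\supp g(s)$.

In Case 1, we follow the deformation from $g$ to $g'$ and then the homotopy obtained for $g'$. In Case 2, the homotopy is already prescribed on $(K'\cup L)\times[0,1]$ and on $K\times\{0,1\}$. The part of this closed set that lies in $K_S\times[0,1]$ is mapped into $X_k\cap\Delta(S)$. The set $X_k\cap\Delta(S)$ is compact and semialgebraic, so it is triangulable \cite{BCR}. It is contractible by Part 2 of Lemma \ref{face}. Thus (T2) extends $\Gamma$ over $K_S\times[0,1]$ with values in $X_k\cap\Delta(S)$.
\end{proof}

When $q=1$, the rounding loses nothing. When $q\ge2$, the loss of $q-1$ vertices cannot be reduced, even if (R1) is dropped.

\begin{proposition}\label{sharp}
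Let $\Phi=\alpha\|\cdot\|^2$ and $k,p\ge1$, and suppose that $q=\lceil2p\beta\rceil\ge2$. There are a graph $G$ and a continuous map $g:[-1,1]^p\to X_{k+q-2}$ that sends the boundary of the cube into $P_k$, such that no continuous map $[-1,1]^p\to P_k$ agrees with $g$ on the boundary.
\end{proposition}

\begin{proof}
Let $\bar G$ be the disjoint union of a set $U$ of $k-1$ isolated vertices and $p$ complete bipartite graphs, with sides $V_j^+$ and $V_j^-$ of size $m$ for $1\le j\le p$. Put $\ell=k+q-2\ge k$. Since $q-1<2p\beta$, we can take $m\ge q-1$ so large that
\[
\gamma:=k-1+\frac{2pm\beta}{m+\beta}\ \ge\ \ell .
\]
Let $\m{x}^*\in\Delta$ have entries $1/\gamma$ on $U$ and $\beta/(\gamma(m+\beta))$ elsewhere. Then $\m{M}\m{x}^*=(\beta/\gamma)\m{1}$. Hence $\m{x}^*$ is stationary for $V$, and $f(\m{x}^*)=1-\beta/\gamma\ge v_\ell$. By Lemma \ref{face}, $X_\ell$ is star-shaped.

For $\m{s}$ on the boundary of the cube, take the vector with entries $1$ on $U$ and $\max\{\pm s_j,0\}$ on $V_j^\pm$. Let $g(\m{s})$ be its multiple in $\Delta$. The support of $g(\m{s})$ is a clique, and its largest entry occurs at least $k-1+m\ge\ell$ times. Thus $g(\m{s})\in P_\ell\subseteq P_k\cap X_\ell$. Since $X_\ell$ is star-shaped, $g$ extends to a map of the cube into $X_\ell$.

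Now define $\theta:\Delta\to\mathbb{R}^p$ by $\theta_j(\m{x})=\sum_{i\in V_j^+}x_i-\sum_{i\in V_j^-}x_i$. A clique with at least $k$ vertices meets $V_j^+\cup V_j^-$ for some $j$, and it meets only one of the two sides. So $\theta$ has no zero on $P_k$. On the boundary of the cube, $\theta(g(\m{s}))$ is a positive multiple of $\m{s}$. If the boundary values of $g$ had an extension $\hat g$ into $P_k$, then $\theta\circ\hat g/\|\theta\circ\hat g\|_\infty$ would retract the cube onto its boundary, which is impossible.
\end{proof}

\begin{corollary}\label{thresholds}
Let $p\ge1$ and $1\le k\le\omega$.
\begin{itemize}
\item[{\rm1.}] If $\alpha\ge1-\frac1{2p}$, then the inclusion $P_k\subseteq X_k$ is bijective on $\pi_0$ and injective on $\pi_i$ for $i\le p-1$. If moreover $\Phi=\alpha\|\cdot\|^2$, then it is bijective on $\pi_i$ for $i\le p-1$ and surjective on $\pi_p$.
\item[{\rm2.}] If $\Phi=\alpha\|\cdot\|^2$ and $\alpha<1-\frac1{2p}$, then there is a graph for which the inclusion is not injective on $\pi_{p-1}$.
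\item[{\rm3.}] If $\Phi=\alpha\|\cdot\|^2$ and $\alpha\ge1-\frac1{2(\omega-k+1)}$, then $P_k$ is a strong deformation retract of $X_k$.
\end{itemize}
\end{corollary}

\begin{proof}
In Part 1 we have $q=1$. Injectivity follows by rounding discs of dimension at most $p$ whose boundaries lie in $P_k$. Surjectivity on $\pi_0$ is Part 3 of Lemma \ref{basic}. In the quadratic case, surjectivity on $\pi_i$ for $i\le p$ follows from Part 2 of Theorem \ref{main} applied to spheres.

In Part 2 we have $q\ge2$, so $X_{k+q-2}\subseteq X_k$ and Proposition \ref{sharp} applies.

For Part 3, take $p=\omega-k+1$, so that $q=1$. Each $P_k(S)$ has dimension at most $p-1$, so it is contractible whenever it is $(p-1)$-connected. By (T2), the proof of Theorem \ref{main} then needs no bound on the dimension of $K$. We apply Part 2 of that theorem to the identity map of $X_k$.
\end{proof}

\section{Paths between cliques.}

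We now specialize to $p=1$. Throughout this section $\Phi$ is admissible, and we put
\[
q=1\quad\mbox{if }\nabla^2\Phi\succeq\m{I}\mbox{ on }\Delta,\qquad\qquad q=2\quad\mbox{otherwise}.
\]
These are the values of $q$ in Theorem \ref{main} for $\alpha=1/2$ and $\alpha=0$. All results below remain valid with $q=2$ in the first case as well. They cover the $p$-norm and exponential regularizers proposed in \cite{HR}.

\begin{lemma}\label{paths}
Let $1\le\ell\le n$. There is $\epsilon>0$ with the following property. If $C$ and $C'$ are cliques with at least $\ell$ vertices, and $\m{x}(C)$ and $\m{x}(C')$ lie in a connected subset of $\{\m{x}\in\Delta:f(\m{x})>v_\ell-\epsilon\}$, then $C$ and $C'$ are $(\ell-q+1)$-linked.
\end{lemma}

\begin{proof}
Let $k=\ell-q+1$. There is nothing to prove if $k=0$. Otherwise take $\epsilon$ from Theorem \ref{main} with $p=1$. The set $\{f>v_\ell-\epsilon\}$ is open in $\Delta$, so its components are path-connected. A path from $\m{x}(C)$ to $\m{x}(C')$ in this set has a rounding into $P_k$, and by (R2) the rounding has the same endpoints.
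\end{proof}

\subsection{Components.}

\begin{theorem}\label{components}
Let $1\le k\le n$. Every component of $X_k$ contains $\m{x}(C)$ for some $k$-clique $C$. For cliques $C$ and $C'$ with at least $k$ vertices, the following hold.
\begin{itemize}
\item[{\rm1.}] If $C$ and $C'$ are $k$-linked, then $\m{x}(C)$ and $\m{x}(C')$ lie in the same component of $X_k$. If they lie in the same component, then $C$ and $C'$ are $(k-1)$-linked.
\item[{\rm2.}] If $\nabla^2\Phi\succeq\m{I}$ on $\Delta$, then they lie in the same component if and only if $C$ and $C'$ are $k$-linked.
\item[{\rm3.}] If $\Phi\equiv0$, then they lie in the same component if and only if $C$ and $C'$ are $(k-1)$-linked. The components of
\[
\{\m{x}\in\Delta:\ \m{x}\tr\m{A}\m{x}\ge1-1/k\}
\]
are in one-to-one correspondence with the $k$-clique percolation classes of $G$.
\end{itemize}
\end{theorem}

\begin{proof}
A clique with at least $k$ vertices is $k$-linked to each of its $k$-subsets. So the first assertion and Parts 1 and 2 follow from Lemmas \ref{basic} and \ref{paths}.

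For Part 3 we may assume that $|C|=|C'|=k$. We first recall why two $k$-cliques are $(k-1)$-linked exactly when they lie in the same percolation class. Adjacent $k$-cliques are linked through their intersection. For the converse, note that all $k$-subsets of one clique lie in one class. In a linking sequence, two consecutive members of size at least $k$ have a common $k$-subset, and a member of size $k-1$ stands between two $k$-cliques that are equal or adjacent.

By Part 1, it remains to join adjacent $k$-cliques $C$ and $C'$ inside $X_k$. Let $C\setminus C'=\{i\}$ and $C'\setminus C=\{j\}$. At $\m{x}=(1-s)\m{x}(C)+s\,\m{x}(C')$ with $0\le s\le1$, we have
\[
\m{x}\tr\m{A}\m{x}=1-\frac1k+\frac{2a_{ij}\,s(1-s)}{k^2}\ \ge\ 1-\frac1k .\qedhere
\]
\end{proof}

\begin{remark}
For $\Phi=\alpha\|\cdot\|^2$ with $0<\alpha<1/2$, neither exact description holds for all graphs. Proposition \ref{sharp} with $p=1$ gives two cliques in one component of $X_k$ that are not $k$-linked. On the other hand, the complete graph on $k+1$ vertices with one edge removed has two maximal $k$-cliques. They are $(k-1)$-linked, but by Theorem \ref{HRthm} they give isolated points of $X_k$. Thus Bomze's value $1/2$ is the least $\alpha$ for which Part 2 holds.
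\end{remark}

\subsection{The height of a pass.}

For non-empty cliques $C$ and $C'$, let $\kappa(C,C')$ be the largest $k$ such that they are $k$-linked. The \emph{height of the pass} between them is
\[
\mu(C,C')=\sup_g\ \min_{0\le s\le1}f(g(s)),
\]
where $g$ ranges over the paths in $\Delta$ from $\m{x}(C)$ to $\m{x}(C')$. We put $v_0=-\infty$, and $v_j=+\infty$ for $j>n$.

\begin{corollary}\label{pass}
With $\kappa=\kappa(C,C')$, we have $v_\kappa\le\mu(C,C')<v_{\kappa+q}$. In particular, if $\Phi=\alpha\|\cdot\|^2$, then
\begin{equation}\label{quadpass}
\kappa\ \le\ \frac{1-\alpha}{1-\mu(C,C')}\ <\ \kappa+2,
\end{equation}
and for $\alpha\ge1/2$ the integer part of the middle term is exactly $\kappa$.
\end{corollary}

\begin{proof}
The lower bound follows from $P_\kappa\subseteq X_\kappa$. Suppose that $\mu(C,C')\ge v_\ell$, where $\ell=\kappa+q\le n$. Then both cliques have at least $\ell$ vertices, and for each $\epsilon>0$ they are joined by a path on which $f>v_\ell-\epsilon$. By Lemma \ref{paths} they are $(\kappa+1)$-linked, a contradiction. The last statement follows from $v_j=1-(1-\alpha)/j$ for $j\le n$, together with $\mu(C,C')\le v_n$.
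\end{proof}

Hirahara and Ohsaka \cite[Theorem 6.2]{HO} proved that, for some $c_0>0$, it is PSPACE-hard to approximate $\kappa(C,C')$ within a factor $n^{c_0}$. Their theorem now carries over to the continuous problem.

\begin{corollary}
Fix $\alpha\in[0,1)$, and let $\Phi=\alpha\|\cdot\|^2$. For some $c>0$ it is PSPACE-hard, given $G$ and two maximal cliques $C$ and $C'$, to approximate $1-\mu(C,C')$ within a factor $n^c$.
\end{corollary}

\begin{proof}
If arbitrary cliques $Q$ and $Q'$ are extended to maximal cliques $C$ and $C'$, then $\kappa(Q,Q')=\min\{|Q|,|Q'|,\kappa(C,C')\}$. So the hardness result holds for maximal cliques. We have $\kappa(C,C')=0$ exactly when $C$ and $C'$ lie in different components of $G$, which is easy to test. Otherwise, by \eqref{quadpass}, $1-\mu(C,C')$ determines $\kappa(C,C')$ within a factor $3$.
\end{proof}

\subsection{Changing the regularizer.}

Consider a method for \eqref{P} that moves along a continuous path on which $f$ never decreases. Once it enters $X_k$, it stays in one component of $X_k$, and its limit points lie in that component. Our last result compares two such methods that use different regularizers. Superscripts indicate the regularizer.

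\begin{corollary}\label{change}
Let $\Phi^0$ and $\Phi^1$ be admissible, and let $\m{x}\in X_k^0\cap X_k^1$. For $r=0,1$, let $C^r$ be a clique such that $\m{x}(C^r)$ lies in the component of $\m{x}$ in $X_k^r$. Then $C^0$ and $C^1$ are $(k-1)$-linked. If $\nabla^2\Phi^0\succeq\m{I}$ and $\nabla^2\Phi^1\succeq\m{I}$ on $\Delta$, then they are $k$-linked.
\end{corollary}

\begin{proof}
Take $q=1$ if both Hessian bounds hold, and $q=2$ otherwise. For $0\le r\le1$, the function $\Phi^r=(1-r)\Phi^0+r\Phi^1$ is admissible, and it inherits the Hessian bound when $q=1$. The function $f^r-v_k^r$ is affine in $r$, so $\m{x}\in X_k^r$ for all $r$. For $0<r<1$, Lemma \ref{basic} gives a clique $C^r$ such that $\m{x}(C^r)$ lies in the component of $\m{x}$ in $X_k^r$. All of the cliques $C^r$ have at least $k$ vertices.

Fix $r$, and take $\epsilon$ from Lemma \ref{paths} for $\Phi^r$ and $\ell=k$. If $r'$ is close to $r$, then $f^{r'}-v_k^{r'}$ differs from $f^r-v_k^r$ by less than $\epsilon$ on $\Delta$. The components of $\m{x}$ in $X_k^r$ and in $X_k^{r'}$ then have as their union a connected subset of $\{f^r>v_k^r-\epsilon\}$. Hence $C^r$ and $C^{r'}$ are $(k-q+1)$-linked. The linking class of $C^r$ is thus locally constant in $r$, and so it is constant on $[0,1]$.
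\end{proof}

\section{Conclusions.}

The correspondence between cliques and maximizers extends to the paths between them and to families of any dimension, with a loss that is linear in the number of parameters and that we have determined exactly. This limits what a regularizer can do. On the scale of clique sizes, it moves every pass by less than two vertices. From a point that has reached level $v_k$, it can affect which clique an ascent path finds, but it cannot affect the $k$-clique percolation class in which the $k$-subsets of that clique lie. Our results do not predict which clique of that class is found.

One part of the analysis is restricted to quadratic regularizers. The rounding exists for every admissible $\Phi$, but the homotopy in Part 2 of Theorem \ref{main} relies on Part 2 of Lemma \ref{face}. For other regularizers we have not shown that the injections in Corollary \ref{thresholds} are surjective in positive degrees.

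\end{document}
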